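# GEOMETRIC PROGRAMS AND THE EXACT RATE OF DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duffin and Peterson prove the refined duality theorem of geometric programming by relaxing the constraints $g_k\le1$ to $\theta g_k\le1$ and letting $\theta$ tend to 1. This paper finds the exact rate of that limit whenever the dual program is consistent and has a finite supremum that is not attained. The gap is asymptotic to an explicit constant times $(1-\theta)^{2^{-d}}$, where the integer $d$ is at most the degree of difficulty. The duality theorem and its rate are then extended to norm minimization, under norm constraints, on an orbit of a connected complex reductive group. There $d$ is at most twice the rank of the group. Both bounds on $d$ are attained.

## 1. Introduction.

This paper gives a sharp quantitative form of the refined duality theory of geometric programming [1,2], and extends the theory to non-commuting variables. Let the dual program be consistent with finite supremum $M$, and let $M(\theta)$ be the primal infimum under the relaxed constraints $\theta g_k\le1$. The theory in [1,2] shows that $M(\theta)\to M$ as $\theta\to1^-$, but gives no rate. If the dual supremum is attained, the gap is $O(1-\theta)$. We prove that in every other case

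$$M-M(\theta)\sim\Gamma M(1-\theta)^{2^{-d}}.$$

The positive integer $d$, called the *depth*, is found from linear conditions at an optimal point, after vanishing terms are deleted. The positive constant $\Gamma$ is the value of a convex "limit program" with quadratic constraints. It follows that a dual vector with error $\eta$ must have size at least of order $\eta^{-(2^d-1)}$, and that this order suffices.

Abrams [3] showed how to reduce a consistent geometric program to a superconsistent or unconstrained one. The chain of cones used here is a form of the facial reduction of Borwein and Wolkowicz [4]. Exponents $2^{-d}$, and the nested examples which exhibit them, are familiar from the error bounds of Wang and Pang [5] and Sturm [6]. The closest recent result is the error bound of Yi, Li and Pong [7]. For a canonical program with $m$ variables and $p$ constraints it yields a gap $O((1-\theta)^{2^{-\min(m,p)}})$. Such bounds are one-sided and ignore the objective function, on which the true exponent depends. Square-root expansions of optimal values without Lagrange multipliers are known under second-order conditions; see Bonnans and Shapiro [8, Chapter 4]. They correspond to depth one. Here every depth is treated, and no regularity condition is imposed.

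Minimizing a norm on a group orbit is the non-commutative analogue of *unconstrained* geometric programming [9]. Franks and Walter [10] proved its duality with invariant polynomials. We add constraints, and show that a consistent program has no duality gap and that the same law for the rate holds.

Finally, Kochenberger's slack variable method is shown in [1] to converge for fixed $\theta<1$. For canonical consistent programs of positive depth, we determine exactly when it converges as $\theta$ also varies, and we find its leading error when the two parameters are balanced.

## 2. Basic concepts.

Let $u_i(t)=c_it_1^{a_{i1}}\cdots t_m^{a_{im}}$, $i=1,\dots,n$, have positive coefficients $c_i$ and real exponent vectors $a_i$. The indices are divided into blocks $[0],\dots,[p]$, and $g_k=\sum_{i\in[k]}u_i$. The *degree of difficulty* is $n-\operatorname{rank}(a_{ij})-1$.

**Program $A^\theta$.** *For $0<\theta\le1$, find the infimum $M(\theta)$ of $g_0(t)$ subject to $t>0$ and $\theta g_k(t)\le1$, $k=1,\dots,p$.*

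Program $A^1$ is called program A.

**Program B.** *Find the supremum of*

$$v(\delta)=\prod_{i=1}^n(c_i/\delta_i)^{\delta_i}\prod_{k=1}^p\lambda_k^{\lambda_k},\qquad \lambda_k=\sum_{i\in[k]}\delta_i,$$

*subject to $\delta\ge0$, $\lambda_0=1$ and $\sum_i\delta_ia_i=0$.*

Factors with exponent zero equal 1. Put $\sigma(\delta)=\lambda_1+\dots+\lambda_p$. The dual of $A^\theta$ has the constraints of B and the objective $\theta^{\sigma(\delta)}v(\delta)$.

Program A is *canonical* if B has a feasible vector with all components positive. We use the following result [1, Theorems 4–6]. *If A is canonical, and either A is consistent or B has a finite supremum, then A has a minimum, equal to the supremum of B.*

Through Section 4 we assume that **B is consistent and has a finite supremum $M$.** Let $\bar A$ be obtained from A by deleting each term $u_i$ such that $\delta_i=0$ for all feasible $\delta$. The first lemma is the classical reduction of [2].

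**Lemma 1.** *Program $\bar A$ is canonical and has minimum $M$. For $0<\theta<1$,*

$$M(\theta)=\min\bar A^\theta=\sup_B\theta^{\sigma(\delta)}v(\delta).\tag{1}$$

*Proof.* An average of feasible vectors gives a feasible $\delta^\circ$ that is positive on all retained terms. Thus $\bar A$ is canonical with dual B, and the quoted result gives everything except the first equality.

No nonnegative relation among the $a_i$ involves a deleted term, since it could be added to $\delta^\circ$ and normalized. By Farkas' lemma there is an $h$ with $a_i\cdot h\le0$ for all $i$, strictly so for the deleted terms. The relation $\delta^\circ$ forces $a_i\cdot h=0$ for the retained terms. Now $\bar A^\theta$ has a strictly feasible point, so by convexity in $\log t$ its minimum is approached by strictly feasible points. Moving $\log t$ far in the direction $h$ makes such a point feasible for $A^\theta$ and sends the deleted terms to zero. Hence $M(\theta)\le\min\bar A^\theta$, and the reverse inequality is obvious. ∎

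We may therefore assume that A is canonical and, after discarding redundant variables, that $(a_{ij})$ has rank $m$. Neither step increases $p$, $m$ or the degree of difficulty. If all terms are bounded above, the identity $\sum\delta_i^\circ\log(u_i/c_i)=0$ bounds them away from zero. Then $t$ stays in a compact subset of the open orthant.

Fix an optimal point $t^*$, and let $K=\{k\ge1:g_k(t^*)=1\}$. Use coordinates $x=\log t-\log t^*$ in $E=\mathbb R^m$. For $k\in K\cup\{0\}$ and $i\in[k]$, put $\omega_i=u_i(t^*)/g_k(t^*)$ and

$$f_k(x)=\frac{g_k(t)}{g_k(t^*)}-1=\sum_{i\in[k]}\omega_i(e^{a_i\cdot x}-1),$$

$$\ell_k(x)=\sum_{i\in[k]}\omega_i\,a_i\cdot x,\qquad q_k(x)=\frac12\sum_{i\in[k]}\omega_i(a_i\cdot x)^2.$$

**Lemma 2.** *For $k\in K\cup\{0\}$ the following hold.*

*(i) $f_k(x)=\ell_k(x)+(1+O(|x|))q_k(x)$ as $x\to0$.*

*(ii) If $q_k(x)>0$, then $f_k(x)>\ell_k(x)$. If $q_k(x)=0$, then $f_k(x)=\ell_k(x)=0$.*

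*(iii) Let a sequence of points $t$ satisfy $g_0(t)\le M+o(1)$ and $g_k(t)\le1+o(1)$ for $1\le k\le p$. Along a subsequence, there are an optimal point with coordinates $H$ and vectors $x\to0$ such that $g_k(t)/g_k(t^*)-1=f_k(x)$ whenever $q_k(H)=0$.*

*Proof.* Parts (i) and (ii) follow from the corresponding properties of $e^\xi-1-\xi$. In (iii), compactness gives a limit point, which is optimal. Let $H$ be its coordinates, and let $x+H$ be those of $t$. If $q_k(H)=0$, then $f_k(x+H)=f_k(x)$. ∎

## 3. The limit program.

Starting from $I_0=\emptyset$, define

$$C_j=\{x:\ \ell_k(x)\le0\ (k\in K),\ \ q_k(x)=0\ (k\in I_j)\},$$

$$I_{j+1}=\{k\in K:\ \ell_k\text{ vanishes on }C_j\}.$$

The zero set of $q_k$ is a subspace, so $C_j$ is a polyhedral cone. By induction the $I_j$ increase and the $C_j$ decrease. Let $S_j$ be the span of $C_j$, and let $S_{-1}=E$. For $k\in I_j$, the form $\ell_k$ vanishes on $S_{j-1}$ and $q_k$ vanishes on $S_j$. By adding suitable vectors of $C_j$ we obtain $h_j\in C_j$ with

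$$\ell_k(h_j)<0\qquad(k\in K\setminus I_{j+1}).$$

The *depth* $d$ is the least $j\ge0$ such that $\ell_0\ge0$ on $C_j$.

**Lemma 3.** *The depth is finite. For $1\le j\le d$ we have $C_j\ne C_{j-1}$, and hence $I_j\neq I_{j-1}$. If $f_k(H)\le0$ for all $k\in K$, then $H$ lies in every $C_j$.*

*Proof.* Since $K$ is finite, $C_{j+1}=C_j$ for some $j$. For any such $j$, both $\ell_k$ and $q_k$ vanish on $C_j$ when $k\in I_{j+1}$. If $x\in C_j$ and $\eta>0$, Lemma 2 then shows that $s(x+\eta h_j)$ is feasible for small $s>0$. Optimality of the origin gives $\ell_0(x+\eta h_j)\ge0$. Thus $d\le j$, which proves the first two assertions.

For the last assertion, $\ell_k(H)\le f_k(H)\le0$ gives $H\in C_0$. If $H\in C_j$ and $k\in I_{j+1}$, then $\ell_k(H)=0\ge f_k(H)$. Lemma 2(ii) gives $q_k(H)=0$, so $H\in C_{j+1}$. ∎

Assume $d\ge1$ for the rest of this section. An index $k\in K$ has *level* $j\le d$ if $k\in I_j\setminus I_{j-1}$. The remaining indices of $K$ have level $d+1$.

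**Program Q.** *Find the supremum $\Gamma$ of $-\ell_0(y_d)$ over $y=(y_0,\dots,y_d)$, subject to $y_j\in S_{j-1}$ and $r_k(y)\ge0$ for $k\in K$, where*

$$r_k(y)=\begin{cases}1-\ell_k(y_0)-q_k(y_1)&\text{at level }1,\\ -\ell_k(y_{j-1})-q_k(y_j)&\text{at level }j,\ 2\le j\le d,\\ -\ell_k(y_d)&\text{at level }d+1.\end{cases}$$

The functions $r_k$ are concave. A feasible $y$ is called *interior* if every $r_k(y)$ is positive. From now on we write

$$\theta=\frac1{1+\varepsilon},\qquad\varepsilon_j=\varepsilon^{2^{-j}},\qquad\alpha=2^{-d}.$$

Thus $\varepsilon_j^2=\varepsilon_{j-1}$, and the constraints of $A^\theta$ read $g_k\le1+\varepsilon$.

**Lemma 4.** *Let $\varepsilon\to0^+$ and $x=\sum_{j=0}^d\varepsilon_jy_j$ with $y_j\in S_{j-1}$. The $y_j$ may depend on $\varepsilon$, provided that $y_0,\dots,y_{d-1}$ and $\operatorname{dist}(y_d,S_d)$ stay bounded. Then $\ell_0(x)=\varepsilon_d(\ell_0(y_d)+o(1))$, and for $k$ of level $j$,*

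$$\begin{aligned}\varepsilon-\ell_k(x)-q_k(x)&=\varepsilon_{j-1}(r_k(y)+o(1))&&(j\le d),\\ \varepsilon-\ell_k(x)&=\varepsilon_d(r_k(y)+o(1))&&(j=d+1).\end{aligned}$$

*If $y$ is fixed, then also, at every level,*

$$f_0(x)=\varepsilon_d(\ell_0(y_d)+o(1)),\qquad\varepsilon-f_k(x)=\varepsilon_{j-1}(r_k(y)+o(1)).\tag{2}$$

*Proof.* The formulas for $\ell_0$ and for level $d+1$ hold because $x=\varepsilon_dy_d+o(\varepsilon_d)$. At level $j\le d$, the form $\ell_k$ does not see $y_j,\dots,y_d$, and $q_k$ does not see $y_{j+1},\dots,y_d$. Moreover $q_k(y_j)$ is bounded; for $j=d$ this is because $q_k$ vanishes on $S_d$. Therefore

$$\ell_k(x)=\varepsilon_{j-1}(\ell_k(y_{j-1})+o(1)),\qquad q_k(x)=\varepsilon_j^2(q_k(y_j)+o(1)).$$

This gives the remaining formula, since $\varepsilon=o(\varepsilon_{j-1})$ for $j\ge2$. For fixed $y$ we have $x=O(\varepsilon_d)$, and (2) follows from Lemma 2(i). ∎

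**Lemma 5.** *There is a constant $\kappa$ such that, for $0<\varepsilon\le1$, the inequalities*

$$\ell_k(z)+q_k(z)\le\varepsilon\ \ (k\in I_d),\qquad\ell_k(z)\le\varepsilon\ \ (k\in K\setminus I_d)\tag{3}$$

*imply $\operatorname{dist}(z,C_j)\le\kappa\varepsilon_j$ for $0\le j\le d$. Moreover, Q has interior points, $\Gamma$ is the supremum over them, and $0<\Gamma<\infty$.*

*Proof.* Hoffman's theorem [11] bounds the distance to the solution set of a fixed consistent linear system by a constant times the largest violation. It gives the case $j=0$ at once. Suppose the estimate holds for some $j<d$, and let $k\in I_{j+1}$. Since $\ell_k$ vanishes on $C_j$, we have $\ell_k(z)=O(\varepsilon_j)$, and so $q_k(z)=O(\varepsilon_j)$. Thus $z$ violates the linear system defining $C_{j+1}$ by $O(\varepsilon_{j+1})$, and Hoffman's theorem completes the induction.

Next, choose a vector of $C_{d-1}$ at which $\ell_0<0$, and obtain $y_d$ by adding a small positive multiple of $h_{d-1}$. Then $\ell_0(y_d)<0$, and $r_k>0$ at level $d+1$. For $j=d,\dots,2$ in turn, let $y_{j-1}$ be a positive multiple of $h_{j-2}$ so large that $r_k>0$ at level $j$. Put $y_0=0$, and replace every $y_j$ by $s^{2^{-j}}y_j$ with $s>0$ small. This preserves the signs already obtained and makes $r_k>0$ at level 1.

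Hence Q has an interior point and $\Gamma>0$. By concavity, every feasible point is a limit of interior points.

Finally, if $y$ is interior, then $z=\sum\varepsilon_jy_j$ satisfies (3) for small $\varepsilon$, by Lemma 4. Since $\ell_0\ge0$ on $C_d$, we get $-\ell_0(z)\le\kappa\|\ell_0\|\varepsilon_d$. Therefore $\Gamma\le\kappa\|\ell_0\|$. ∎

Formula (2) turns interior points of Q into feasible points of $A^\theta$. The next lemma goes in the other direction.

**Lemma 6.** *Let $\varepsilon\to0^+$ through a sequence, and let $t$ be feasible for $A^\theta$ with $g_0(t)\le M+O(\varepsilon_d)$. Along a subsequence there are interior points $y$ of Q, depending on $\varepsilon$, such that*

$$\ell_0(y_d)\le\frac{g_0(t)/M-1}{\varepsilon_d}+o(1),\qquad r_k(y)\ge\frac{1+\varepsilon-g_k(t)}{\varepsilon}-o(1)\quad(k\in I_1).$$

*Proof.* Take $H$ and $x\to0$ from Lemma 2(iii). By Lemma 3, $H\in C_d$, so $q_k(H)=0$ for $k\in I_d$. Also $\ell_0(H)\ge0=f_0(H)$, so $q_0(H)=0$.

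By Lemma 2(i) there are numbers $\eta\to0^+$ such that $f_k(x)\ge\ell_k(x)+(1-\eta)q_k(x)$ for all $k\in K\cup\{0\}$. Put $z=(1-\eta)(x+H)$. If $q_k(H)=0$, then

$$\ell_k(z)+q_k(z)=(1-\eta)\big[\ell_k(x)+(1-\eta)q_k(x)\big]\le(1-\eta)\Big(\frac{g_k(t)}{g_k(t^*)}-1\Big).\tag{4}$$

If $k\in K$ and $q_k(H)>0$, then $\ell_k(H)<f_k(H)\le0$, so eventually $\ell_k(z)<0$. Hence $z$ satisfies (3).

Let $\pi_j$ be the orthogonal projection on $S_j$, and put

$$y_j=(\pi_{j-1}-\pi_j)z/\varepsilon_j\quad(j<d),\qquad y_d=\pi_{d-1}z/\varepsilon_d.$$

Then $z=\sum\varepsilon_jy_j$, and Lemma 5 supplies the bounds required in Lemma 4. Consequently $r_k(y)\ge-o(1)$ for all $k\in K$.

Lemma 5 also gives $\ell_0(z)\ge-O(\varepsilon_d)$, and $\ell_k(z)=O(\varepsilon)$ for $k\in I_1$. Together with (4) and the hypotheses, this shows that $g_0(t)/M-1=O(\varepsilon_d)$ and that $g_k(t)-1=O(\varepsilon)$ for $k\in I_1$. The factor $1-\eta$ in (4) therefore contributes only a negligible error, and Lemma 4 gives both asserted inequalities. It also shows that $\ell_0(y_d)$ is bounded, as are the $r_k(y)$ with $k\in I_1$.

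Finally, replace $y$ by $(1-s)y+s\bar y$, where $\bar y$ is a fixed interior point and $s\to0^+$ slowly enough. By concavity the new point is interior, and the two inequalities persist. ∎

## 4. The main theorems.

The depth and the constant $\Gamma$ of a degenerate program are understood to be those of $\bar A$.

**Theorem 1.** *Suppose that program B is consistent and has a finite supremum $M$.*

*(a) The supremum is attained if, and only if, $d=0$. In that case $M-M(\theta)=O(1-\theta)$.*

*(b) If $d\ge1$, then $0<\Gamma<\infty$ and*

$$M-M(\theta)\sim\Gamma M(1-\theta)^{2^{-d}}\qquad\text{as }\theta\to1^-.$$

*In particular, $d$ and $\Gamma$ do not depend on the choice of $t^*$.*

*Proof.* Let $d\ge1$, and let $y$ be an interior point of Q. By (2), the point $x=\sum\varepsilon_jy_j$ satisfies the constraints of $A^\theta$ with $k\in K$ when $\varepsilon$ is small. It satisfies the others because $x\to0$. Using (2) again and taking the supremum over $y$, we obtain

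$$\liminf\frac{1-M(\theta)/M}{\varepsilon_d}\ge\Gamma.$$

Conversely, apply Lemma 6 to minimizers of $A^\theta$. Every sequence $\varepsilon\to0^+$ has a subsequence along which

$$\frac{1-M(\theta)/M}{\varepsilon_d}\le-\ell_0(y_d)+o(1)\le\Gamma+o(1).$$

Since $\varepsilon\sim1-\theta$, this proves (b).

If $d=0$, Farkas' lemma gives $\mu_k\ge0$ with $\ell_0+\sum_K\mu_k\ell_k=0$. Every feasible point of $A^\theta$ then has $f_0\ge\ell_0\ge-\varepsilon\sum_K\mu_k$, so the gap is $O(1-\theta)$. Put $\mu_0=1$ and $\delta_i=\mu_k\omega_i$ for $i\in[k]$, $k\in K\cup\{0\}$, and put $\delta_i=0$ otherwise. This vector is feasible for B. By orthogonality we may replace $c_i$ by $u_i(t^*)$ in $v(\delta)$, and this gives $v(\delta)=M$.

On the other hand, if some $\delta$ attains the supremum, then $M(\theta)\ge\theta^{\sigma(\delta)}M$ by (1). The gap is then $O(1-\theta)$, so (b) forces $d=0$. ∎

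The next theorem measures how large a good dual vector has to be.

**Theorem 2.** *Suppose that B is consistent with finite supremum $M$, and that $d\ge1$. Let $M_R$ be the supremum of B under the additional constraint $\sigma(\delta)\le R$. Then, with $\alpha=2^{-d}$,*

$$M-M_R\sim(1-\alpha)\,\Gamma M\Big(\frac{\alpha\Gamma}{R}\Big)^{1/(2^d-1)}\qquad\text{as }R\to\infty.$$

*Proof.* Put $\rho(\delta)=\log(M/v(\delta))$ and $\varphi(\tau)=\log(M/M(e^{-\tau}))$. By (1) and Theorem 1,

$$\varphi(\tau)=\inf_B[\rho(\delta)+\tau\sigma(\delta)]\sim\Gamma\tau^\alpha\qquad\text{as }\tau\to0^+.$$

Let $\tau_R=(\alpha\Gamma/R)^{1/(1-\alpha)}$. If $\sigma(\delta)\le R$, then

$$\rho(\delta)\ge\varphi(\tau_R)-R\tau_R\sim(1-\alpha)\Gamma\tau_R^\alpha.$$

For the reverse estimate, choose $\delta_\tau$ within $\tau$ of the infimum defining $\varphi(\tau)$. For each fixed $s>0$,

$$\varphi(s\tau)\le\varphi(\tau)+\tau+(s-1)\tau\sigma(\delta_\tau).$$

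Divide by $\tau^\alpha$, let $\tau\to0^+$, and then let $s\to1$ from either side. This gives $\tau\sigma(\delta_\tau)\sim\alpha\Gamma\tau^\alpha$, and hence $\rho(\delta_\tau)\sim(1-\alpha)\Gamma\tau^\alpha$.

Now take $\tau=s\tau_R$ with $s>1$ fixed. Then $\sigma(\delta_\tau)\sim s^{\alpha-1}R$, so $\delta_\tau$ is admissible for large $R$. Letting $s\to1^+$ shows that $\log(M/M_R)\sim(1-\alpha)\Gamma\tau_R^\alpha$. Since $\alpha/(1-\alpha)=1/(2^d-1)$, the theorem follows. ∎

**Theorem 3.** *Suppose that B is consistent and has a finite supremum. Then $d$ is at most $p$, at most $m$, and at most the degree of difficulty. For each $d\ge1$ there is a program attaining all three bounds.*

*Proof.* Lemma 3 gives $d\le p$. Each $C_j$ is the intersection of $C_{j-1}$ with a subspace, so Lemma 3 also gives $\dim S_j<\dim S_{j-1}$ for $1\le j\le d$. Thus $d\le m$.

For each $j$ with $1\le j\le d$, choose $k$ of level $j$. Since $\ell_k$ vanishes on $C_{j-1}$, Farkas' lemma gives $\mu_l\ge0$ such that $\ell_k+\sum_{l\in K}\mu_l\ell_l$ is a linear combination of the $a_i$ from the blocks in $I_{j-1}$. Evaluation at $h_{j-1}$ shows that $\mu_l=0$ for $l\notin I_j$. We thus have a linear relation among the $a_i$ from the blocks in $I_j$, with positive coefficients on the block $[k]$.

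Each of these $d$ relations involves a block absent from the earlier ones. A feasible $\delta$ gives one more relation, which involves the block $[0]$. The $d+1$ relations are independent, so $d+1\le n-m$.

For equality, take $p=m=d$, $n=2d+1$, and

$$g_0=\frac1{t_d},\qquad g_1=\frac{t_1+t_1^{-1}}2,\qquad g_k=\frac{t_k+t_k^{-1}}{2t_{k-1}}\quad(2\le k\le d).$$

The dual constraints can be solved with positive $\delta_i$, working from the last block to the first, and $M=1$. With $x_k=\log t_k$, the relaxed constraints are $\cosh x_1\le1+\varepsilon$ and $\cosh x_k\le(1+\varepsilon)e^{x_{k-1}}$. The largest feasible values satisfy $x_1\sim\sqrt{2\varepsilon}$ and $x_k\sim\sqrt{2x_{k-1}}$. Hence $1-M(\theta)\sim2(\varepsilon/2)^{2^{-d}}$, and the depth is $d$ by Theorem 1. ∎

With the same constraints and the objective $1/t_j$, the depth is $j$. Thus the rate cannot be read from the constraints alone.

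## 5. Non-commuting variables.

Let $G$ be a connected complex reductive group of rank $m$, with maximal compact subgroup $U$. Let $G$ act rationally on finite-dimensional spaces $V_0,\dots,V_p$ carrying $U$-invariant Hermitian norms. The elements of $E=i\operatorname{Lie}(U)$ act as Hermitian operators, and $(u,X)\mapsto ue^{X/2}$ is a diffeomorphism of $U\times E$ onto $G$. Fix $w=(w_0,\dots,w_p)$ with $w_k\in V_k$.

**Program $A_G^\theta$.** *Find the infimum $M(\theta)$ of $g_0(\gamma)=|\gamma w_0|^2$ over $\gamma\in G$, subject to $\theta g_k(\gamma)=\theta|\gamma w_k|^2\le1$, $k=1,\dots,p$.*

We write $A_G$ when $\theta=1$. For a polynomial $P$ on $V_0\oplus\dots\oplus V_p$, let $\|P\|$ be the maximum of $|P|$ on the product of the unit balls.

**Program $B_G$.** *Find the supremum of*

$$v(P)=\big(|P(w)|/\|P\|\big)^{2/\nu_0}$$

*over the $G$-invariant polynomials $P$ with $P(w)\ne0$ that are homogeneous of some degree $\nu_k$ in each $V_k$, with $\nu_0\ge1$.*

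Put $\sigma(P)=(\nu_1+\dots+\nu_p)/\nu_0$, and take the supremum to be 0 if $B_G$ is inconsistent.

A geometric program with integer exponents is the case $G=(\mathbb C^*)^m$, where $t_j=|\gamma_j|^2$ and $w$ has coordinates $\sqrt{c_i}$. A rational feasible $\delta$ then gives an invariant monomial $P=\prod z_i^{N\delta_i}$ with $v(P)=v(\delta)$.

Invariance and homogeneity give

$$|P(w)|\le\|P\|\prod_{k=0}^p|\gamma w_k|^{\nu_k}.\tag{5}$$

Hence $g_0(\gamma)\ge v(P)$ for feasible $\gamma$ and $P$.

Closed orbits take the place of canonical programs. We use the following form of the Hilbert–Mumford criterion [12, Theorem 1.1(ii)]. *There is a $D\in E$ such that $\bar w=\lim_{s\to\infty}e^{sD}w$ exists and has a closed orbit.* If $Gw$ is closed, we take $D=0$. The next lemma is proved by a standard argument of polynomial convexity.

**Lemma 7.** *Let $Gw$ be closed and $L>0$. If no feasible point of $A_G$ has $g_0\le L$, then some invariant $P$, homogeneous of degrees $\nu_k\ge0$, satisfies $|P(w)|>\|P\|L^{\nu_0/2}$.*

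*Proof.* The closed orbit is the common zero set of polynomials $F_1,\dots,F_l$. It misses

$$\Omega=\{z:|z_0|^2\le L,\ |z_k|\le1\ (k\ge1)\},$$

and hence misses a slightly larger product of open balls. On a convex open set, holomorphic functions with no common zero generate the unit ideal, by Cartan's Theorem B [13, Chapter VII]. So $\sum\phi_iF_i=1$ on the larger set, with the $\phi_i$ holomorphic.

Approximating the $\phi_i$ by Taylor polynomials $\tilde\phi_i$ gives a polynomial $F=1-\sum\tilde\phi_iF_i$ that equals 1 on $Gw$ and has $|F|\le\frac12$ on $\Omega$. Averaging over $U$ preserves these properties and makes $F$ invariant under $U$, hence under $G$.

Split $F^N$ into its components homogeneous in each $V_k$. They are invariant, and their number is bounded by a polynomial in $N$. Each is bounded by $2^{-N}$ on $\Omega$, as is seen by integrating over the phases of $z_0,\dots,z_p$. Their values at $w$ add up to 1. For large $N$, some component $P$ therefore has

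$$|P(w)|>2^{-N}\ge\max_\Omega|P|=\|P\|L^{\nu_0/2}.\qquad∎$$

**Theorem 4.** *(a) If $A_G$ is consistent, then its infimum equals the supremum of $B_G$.*

*(b) If $B_G$ is consistent and has a finite supremum $M$, then for $0<\theta<1$ program $A_G^\theta$ is consistent and $M(\theta)=\sup\theta^{\sigma(P)}v(P)$. If, in addition, $Gw$ is closed, then $A_G$ is consistent and has minimum $M$.*

*Proof.* Suppose first that $Gw$ is closed. If $A_G$ is consistent, its minimum is attained, by compactness. For each $L>0$ below the minimum, Lemma 7 gives a polynomial $P$. Inequality (5) at a feasible point excludes $\nu_0=0$, so $v(P)>L$. This proves (a) for closed orbits.

If $A_G$ is inconsistent and $P_0$ is feasible for $B_G$, then Lemma 7 applies to every $L$. It gives either $v(P)>L$, or else $\nu_0=0$ and $|P(w)|>\|P\|$. In the second case $v(P_0P^N)\to\infty$. Thus the supremum is infinite, which proves the last assertion of (b).

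Now let $w$ be arbitrary. Invariants take equal values at $w$ and $\bar w$, so these vectors have the same dual program. To prove (a), move $w$ in its orbit so that $|w_k|\le1$ for $k\ge1$. Since $\bar w$ is the orthogonal projection of $w$ on the kernel of $D$, each $k$ has either $Dw_k=0$ or $|\bar w_k|<|w_k|$. In particular, the program for $\bar w$ is consistent.

Let $e^{X/2}\bar w$ be optimal for that program. The functions $s\mapsto|e^{sX/2}\bar w_k|^2$ are convex. So for $0<s<1$ the point $e^{sX/2}\bar w$ satisfies all the constraints, and satisfies strictly those with $Dw_k\ne0$. It follows that $e^{sX/2}e^{\tau D}w$ is feasible for large $\tau$. Letting $\tau\to\infty$ and then $s\to1$ proves (a).

Under the hypothesis of (b), the program for $\bar w$ is consistent. Since $G\bar w$ lies in the closure of $Gw$, program $A_G^\theta$ is consistent for $\theta<1$. Applying (a) to $(w_0,\sqrt\theta\,w_1,\dots,\sqrt\theta\,w_p)$ completes the proof. ∎

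Suppose now that $B_G$ is consistent with finite supremum $M$. By Theorem 4, replacing $w$ by an optimal point of $G\bar w$ does not change $M(\theta)$ for $\theta<1$. Make this replacement, and let $K=\{k\ge1:|w_k|=1\}$. For $k\in K\cup\{0\}$ and $X\in E$, put

$$f_k(X)=\frac{|e^{X/2}w_k|^2}{|w_k|^2}-1,\qquad\ell_k(X)=\frac{\langle w_k,Xw_k\rangle}{|w_k|^2},\qquad q_k(X)=\frac{|Xw_k|^2}{2|w_k|^2}.$$

Define $d$ and $\Gamma$ from these forms as in Section 3.

**Theorem 5.** *Suppose that $B_G$ is consistent and has a finite supremum $M$. If $d=0$, then $M-M(\theta)=O(1-\theta)$. If $d\ge1$, then the conclusions of Theorems 1(b) and 2 hold, with $P$ in place of $\delta$. Moreover,*

$$d\le\min(p,\,2m),$$

*and for every $m\geq1$ there is a program for $G=SL_2(\mathbb C)^m$ with $d=p=2m$.*

*Proof.* The proofs of the rates used only Lemma 2, formula (1), continuity, and the existence of minimizers. Theorem 4 supplies (1) and the minimizers, so it remains to verify Lemma 2.

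Let the $\xi_i$ be the eigenvalues of $X$ on $V_k$, and let the $\omega_i$ be the squared norms of the corresponding components of $w_k/|w_k|$. Then

$$f_k=\sum\omega_i(e^{\xi_i}-1),\qquad\ell_k=\sum\omega_i\xi_i,\qquad q_k=\tfrac12\sum\omega_i\xi_i^2,$$

and $\xi_i=O(|X|)$. This gives (i) and (ii).

In (iii) the points $\gamma w$ are bounded and the orbit is closed, so a subsequence converges to an optimal point. After multiplying the sequence by a fixed element of $U$, we may take this point to be $e^{H/2}w$. The orbit map is open onto the orbit, so $\gamma w=ue^{x/2}e^{H/2}w$ with $u\in U$ and $x\to0$ in $E$. If $q_k(H)=0$, then $e^{H/2}w_k=w_k$, and so $g_k(\gamma)=|e^{x/2}w_k|^2$. This gives (iii).

Lemma 3 again gives $d\le p$. For the bound by the rank, define

$$Z_j=\{X\in E:Xw_k=0\ (k\in I_j)\}\quad(0\le j\le d),\qquad Z_{d+1}=\{X\in Z_d:Xw_0=0\}.$$

Let $m_j$ be the largest dimension of a commuting subspace of $Z_j$, so that $m_0=m$. Fix $j$ with $2\le j\le d+1$. Choose $k$ of level $j$ if $j\le d$, and choose $k=0$ if $j=d+1$. In either case $Z_j$ annihilates $w_k$, while $\ell_k$ does not vanish on $C_{j-2}\subset Z_{j-2}$.

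Using a $U$-invariant inner product on $E$, represent the restriction of $\ell_k$ to $Z_{j-2}$ by a vector $Y\in Z_{j-2}$. Then $Y\neq0$, and $Y$ is orthogonal to $Z_j$. For $X\in Z_j$, conjugation by $e^{isX}$ preserves both $Z_{j-2}$ and $\ell_k$. It therefore fixes $Y$, so $[X,Y]=0$. Thus $Y$ enlarges every commuting subspace of $Z_j$, and $m_{j-2}>m_j$. Taking $j=2,4,\dots,2\lceil d/2\rceil$ gives $d\le2m$.

For the example, let $\mathbf e,\mathbf e'$ be the standard basis of $\mathbb C^2$, and put

$$\mathbf o=(\mathbf e+\mathbf e')/\sqrt2,\qquad\mathbf s=(\mathbf e\otimes\mathbf e'+\mathbf e'\otimes\mathbf e)/\sqrt2.$$

A superscript indicates which factor of $SL_2(\mathbb C)^m$ acts. Take

$$w_0=\mathbf e^{(m)},\quad w_1=\mathbf s^{(1)},\quad w_{2i}=\mathbf o^{(i)}\ \ (1\le i\le m),\quad w_{2i+1}=\mathbf e^{(i)}\otimes\mathbf s^{(i+1)}\ \ (1\le i<m).$$

Write the $i$-th component of $X$ as $X_i=\begin{pmatrix}\xi_i&\zeta_i\\\bar\zeta_i&-\xi_i\end{pmatrix}$. Then

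$$\ell_0=\xi_m,\qquad\ell_1=0,\qquad\ell_{2i}=\operatorname{Re}\zeta_i,\qquad\ell_{2i+1}=\xi_i.$$

The vector $X_i\mathbf s$ is orthogonal to $\mathbf s$, and vanishes exactly when $\zeta_i=0$. Each of $X_i\mathbf e$ and $X_i\mathbf o$ vanishes exactly when $X_i=0$. It follows that $I_j=\{1,\dots,j\}$ for $j\le2m$, and that the successive cones impose $\zeta_1=0$, $\xi_1=0$, $\zeta_2=0$, and so on. Thus $C_{2m-1}$ is the $\xi_m$-axis and $C_{2m}=\{0\}$.

The last assertion of Lemma 3 uses only Lemma 2(ii), and it shows that $X=0$ is the only feasible point of $E$. Hence $w$ is optimal. Its orbit is closed, since otherwise $D$ would be a nonzero feasible point. Theorem 4 gives $M=1$, and the depth is $2m$. ∎

Thus non-commutativity can double the largest depth allowed by the rank. Also, when $d\ge1$, an invariant polynomial that certifies $M$ within $\eta$ has total degree at least a constant times $\eta^{-(2^d-1)}$ as $\eta\to0^+$. This follows because its degree exceeds $\sigma(P)$.

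## 6. Convergence of the numerical method.

We return to posynomials. The augmented program of [1] minimizes $g_0+b\sum T_k^{-1}$ subject to $\theta g_k+bT_k\le1$, where $b>0$ and $T_k>0$. Eliminating the slack variables leaves

$$g^+(t)=g_0(t)+\sum_{k=1}^p\frac{b^2}{1-\theta g_k(t)},$$

to be minimized where all the denominators are positive. Let $M(\theta,b)$ be its minimum. Theorem 7 of [1] treats $b\to0^+$ with $\theta$ fixed. We now let both parameters vary.

**Theorem 6.** *Suppose that A is canonical and consistent, with minimum $M$ and depth $d\ge1$. Let $\alpha=2^{-d}$ and $\theta\to1^-$.*

*(a) $M(\theta,b)\to M$ if, and only if, $b^2/(1-\theta)\to0$. In that case every limit point of the minimizers is optimal for A.*

*(b) If $b^2=\beta M(1-\theta)^{1+\alpha}$ with $\beta>0$ fixed, then*

$$M(\theta,b)=M\big[1+(\Psi(\beta)+o(1))(1-\theta)^\alpha\big],$$

*where*

$$\Psi(\beta)=\inf\Big\{\ell_0(y_d)+\beta\sum_{k\in I_1}\frac1{r_k(y)}:\ y\text{ interior for Q}\Big\}.$$

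*The function $\Psi$ increases strictly and continuously from $-\Gamma$ to $+\infty$.*

*Proof.* No point has $g_k<1$ for all $k\ge1$. Such a point would have $\ell_k<0$ for all $k\in K$, whereas $I_1\ne\emptyset$ by Lemma 3. So at every admissible point some denominator is at most $1-\theta$. Using also $t^*$ as a trial point, we obtain

$$M(\theta)+\frac{b^2}{1-\theta}\le M(\theta,b)\le M+\frac{p\,b^2}{1-\theta}.\tag{6}$$

Since $M(\theta)\to M$, this proves the equivalence in (a). The minimizers satisfy $\theta g_k<1$ and $g_0\le M(\theta,b)$, so their limit points are optimal.

For (b), put $s_k=(1+\varepsilon-g_k(t))/\varepsilon$. Then

$$\frac{g^+(t)/M-1}{\varepsilon_d}=\frac{g_0(t)/M-1}{\varepsilon_d}+\beta\theta^\alpha\sum_{k=1}^p\frac1{s_k}.\tag{7}$$

Let $y$ be interior, and let $t$ have coordinates $\sum\varepsilon_jy_j$. By (2), $s_k\to r_k(y)$ for $k\in I_1$, while $s_k\to\infty$ for all other $k$. Hence the minimum of (7) has upper limit at most $\Psi(\beta)$.

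Now let $t$ be a minimizer. By (6), the left side of (7) is bounded above and Lemma 6 applies. The first term on the right is bounded below by Theorem 1, so the $s_k$ are bounded away from zero. The points $y$ of Lemma 6 therefore satisfy $1/r_k(y)\le1/s_k+o(1)$ for $k\in I_1$. Thus, along a subsequence of any given sequence, (7) is at least $\Psi(\beta)-o(1)$. This proves the expansion.

The function $\Psi$ is finite and concave on $(0,\infty)$, and it tends to $-\Gamma$ as $\beta\to0^+$. The expansion and (6) give $\Psi(\beta)\ge\beta-\Gamma$. Hence $\Psi$ is continuous, unbounded and strictly increasing. ∎

With the parameters coupled as in (b), the error $|M(\theta,b)-M|$ has exact order $b^{2/(2^d+1)}$ for every $\beta$ but one. At the unique zero of $\Psi$, the errors due to the relaxation and to the slack variables cancel to leading order.
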